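# On fractional cut covers and excluded odd minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional cut cover number $Z^*_{FC}$ of a graph is the least total weight of a family of cuts that gives every edge weight at least 1. Neto and Ben-Ameur bounded it from above using random hyperplanes. We prove that, on graphs with no odd $K_t$ minor, their bound overestimates $Z^*_{FC}-1$ by a factor $O(\sqrt{\log t})$, and that this order is optimal. More generally, suppose that a random cut is to be replaced by a hyperplane cut while controlling the probability of missing each edge. For every graph with an edge, the worst factor lost is $\Theta(\sqrt{\log h})$, where $h$ is the order of its largest odd clique minor. The proof yields a randomized $O(\sqrt{\log t})$-approximation algorithm for Min-UnCut with nonnegative weights on graphs with no odd $K_t$ minor. When $K_t$ is excluded as an ordinary minor, we obtain the same ratio for sparsest cut with product demands and for treewidth.

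**Keywords:** graph cuts, covering, odd minors, semidefinite programming, randomized algorithm

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ nodes and at least one edge. The set of edges leaving $S\subseteq V$ is written $\delta(S)$, and $\mathcal C$ is the family of these cuts. All implicit constants are absolute, $\log$ has base 2, and $t\ge3$ is an integer. The fractional cut cover problem, introduced by Šámal [25], is

$$(FC)\quad Z^*_{FC}=\min\Big\{\sum_{C\in\mathcal C}\lambda_C:\ \sum_{C\ni e}\lambda_C\ge1\ \ \forall e\in E,\ \ \lambda\ge0\Big\}.$$

A feasible solution divided by its value is the distribution of a random cut $C$. We call $p_e=\Pr(e\notin C)$, $e\in E$, its *miss vector*. Thus $1-1/Z^*_{FC}$ is the least possible value of $\max_e p_e$.

In the frequency hopping application of Neto and Ben-Ameur [21], $p_e$ is the share of time during which the link $e$ suffers interference. To estimate the best achievable share, one must approximate $Z^*_{FC}-1$. A constant-factor approximation of $Z^*_{FC}$ does not do this when $Z^*_{FC}$ is close to 1.

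Two results of [21] are our starting point. The first is an exact formula for weakly bipartite graphs, which by Guenin's theorem [16] are the graphs with no odd $K_5$ minor. An *odd $K_t$ minor* consists of $t$ disjoint trees and a two-colouring of their nodes, such that tree edges are bichromatic and any two trees are joined by a monochromatic edge. Excluding it is much weaker than excluding a $K_t$ minor: no bipartite graph has an odd $K_3$ minor.

The second result is a bound for all graphs. Given unit vectors $(\sigma^v)_{v\in V}$ and a standard Gaussian vector $g$, the *hyperplane cut* is $\delta(\{v:g\cdot\sigma^v\ge0\})$. It misses $uv$ with probability $p_{uv}=1-\frac1\pi\arccos(\sigma^u\cdot\sigma^v)$ [13]. Since $\|\sigma^u+\sigma^v\|=2\sin(\pi p_{uv}/2)$,

$$2p_{uv}\le\|\sigma^u+\sigma^v\|\le\pi p_{uv}.\tag{1}$$

The best choice of vectors is found by semidefinite programming, and gives [21, Proposition 17]

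$$Z^*_{FC}\le\overline Z:=\frac{\pi}{\arccos\big(\min_\sigma\max_{uv\in E}\sigma^u\cdot\sigma^v\big)}.$$

Neto and Ben-Ameur suggest studying other distributions than the Gaussian one. We show that odd clique minors determine how much any other distribution can gain.

Let $\mathcal L(G)$ be the set of vectors $\ell\in\mathbb R^E$ of the form $\ell_{uv}=\frac14\|x_u+x_v\|^2$, where the $x_v$ are unit vectors satisfying

$$\|a-c\|^2\le\|a-b\|^2+\|b-c\|^2\qquad\forall a,b,c\in\{\pm x_v:v\in V\}.\tag{2}$$

This is the usual semidefinite relaxation with triangle inequalities. It contains every miss vector: take for $x_v$ the side $\pm1$ of $v$, viewed as an element of $L^2$. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. If $G$ has no odd $K_t$ minor and $\ell\in\mathcal L(G)$, then there are unit vectors $(\sigma^v)_{v\in V}$ such that*

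$$\|\sigma^u+\sigma^v\|\le c_0\sqrt{\log t}\;\ell_{uv}\qquad\forall uv\in E.$$

For comparison, the original vectors only give $\|x_u+x_v\|=2\sqrt{\ell_{uv}}$.

**Corollary 1.** *If $G$ has no odd $K_t$ minor, then*

$$Z^*_{FC}-1\le\overline Z-1\le c_0\sqrt{\log t}\,(Z^*_{FC}-1).$$

*The order $\sqrt{\log t}$ is best possible.*

The edge-by-edge statement is sharp for each individual graph. Let $\kappa(G)$ be the infimum of the numbers $K\ge1$ such that, for every miss vector $p$, some hyperplane cut has miss vector at most $Kp$.

**Theorem 2.** *If $h$ is the order of a largest odd clique minor of $G$, then $\kappa(G)=\Theta(\sqrt{\log h})$.*

Given nonnegative edge weights $w$, the Min-UnCut problem asks for a cut minimizing the weight of the missed edges.

**Theorem 3.** *On graphs with no odd $K_t$ minor, the relaxation $\min\{w^T\ell:\ell\in\mathcal L(G)\}$ of Min-UnCut has integrality gap $O(\sqrt{\log t})$. A randomized polynomial-time algorithm, which does not need to know $t$, has expected approximation ratio $O(\sqrt{\log t})$.*

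For ordinary minors the method applies to other problems. A *separation* is a pair $(P,Q)$ with $P\cup Q=V$ and no edge between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|$. Given a probability measure $\mu$ on $V$, the *sparsest cut* problem with product demands and the *minimum ratio node cut* problem are, respectively,

$$\min_S\frac{w(\delta(S))}{2\mu(S)\mu(V\setminus S)}\qquad\text{and}\qquad\min_{(P,Q)}\frac{|P\cap Q|}{\mu(P)\mu(Q)},$$

where the denominators must be positive.

**Theorem 4.** *Given $t$ and a graph with no $K_t$ minor, these two problems and the treewidth can be approximated within a factor $O(\sqrt{\log t})$ in expected polynomial time.*

### Contents of the paper

Section 2 discusses earlier work and states three results on minors that we use. Section 3 describes distances in graphs with no odd $K_t$ minor. Section 4 develops the randomized argument and proves Theorems 1–3 and Corollary 1. Theorem 4 is proved in Section 5, and Section 6 concludes.

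## 2 Related work and some tools

Šámal [25] related $Z^*_{FC}$ to the vector chromatic number. Neto and Ben-Ameur [21] showed that $\overline Z\le1.139\,Z^*_{FC}$, and Benedetto Proença et al. [4] extended this guarantee to weighted covers. These results do not bound the ratio $(\overline Z-1)/(Z^*_{FC}-1)$.

Arora, Rao and Vazirani [3] obtained the ratio $O(\sqrt{\log n})$ for uniform sparsest cut. Agarwal et al. [1] obtained it for Min-UnCut. Feige, Hajiaghayi and Lee [11] obtained it for node cuts, together with the ratio $O(\sqrt{\log\mathrm{tw}(G)})$ for the treewidth $\mathrm{tw}(G)$.

A second line of work, begun by Klein, Plotkin and Rao [18], rounds linear relaxations on graphs with no $K_t$ minor. See [2] for Min-UnCut and [11] for node cuts. With the optimal decompositions of Conroy and Filtser [8], these methods give the ratio $O(\log t)$.

Theorems 3 and 4 strengthen both kinds of bounds, since one can always take $t=\mathrm{tw}(G)+2\le n+1$. To our knowledge the ratio $O(\sqrt{\log t})$ is new even for ordinary minors. For sparsest cut, the recent preprint [22] gives semidefinite integrality gaps $\Omega(\sqrt{\log n}/(\log\log n)^3)$, so there is little room for a better analysis of that relaxation.

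A *model of $K_q$* is a family of $q$ disjoint, connected, pairwise adjacent node sets, called *branch sets*. It is *rooted at* a set $I$ of $q$ nodes if each branch set contains exactly one node of $I$.

**Proposition 1** (Geelen, Gerards, Reed, Seymour and Vetta [12]). *There is a constant $c_1$ such that the following holds. Let $H$ have no odd $K_t$ minor, and consider a model of $K_q$ in $H$ with $q\ge c_1t\sqrt{\log t}$. Then there is a set $X$ of fewer than $8t$ nodes such that $H-X$ has a bipartite block meeting every branch set that is disjoint from $X$.*

**Proposition 2** (Robertson and Seymour [23]; see also [10]). *Let $I$ be a node set of a graph $H$, and consider a model of $K_q$ in $H$ with $q\ge2|I|$. Suppose that no separation $(P,Q)$ of order less than $|I|$ has $I\subseteq P$ and a branch set inside $Q\setminus P$. Then $H$ has a model of $K_{|I|}$ rooted at $I$.*

**Proposition 3** (Conroy and Filtser [8, Theorem 5]). *Let $d$ be the shortest-path distance of a graph with nonnegative edge lengths and no $K_q$ minor, and let $R>0$. There is a family of node sets of $d$-diameter at most $9R$ such that every ball of radius $R$ lies in one of them, and every node lies in $O(q^4)$ of them. It can be constructed in expected polynomial time.*

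Edges of length zero are handled by contracting them. We use Proposition 3 through the following observation, which goes back to [17].

**Corollary 2.** *In the setting of Proposition 3, there is a map $\gamma$ from nodes to nodes, with $d(v,\gamma(v))\le9R$ for all $v$, that takes $O(q^4)$ values on each ball of radius $R$.*

*Proof.* Choose a representative in each set of the family. Let $\gamma(v)$ be the representative of a set containing the ball of radius $R$ around $v$. If $d(u,v)\le R$, this set is one of the $O(q^4)$ sets containing $u$. □

## 3 Distances in graphs with no odd $K_t$ minor

Corollary 2 fails if only an odd minor is excluded, because every weighted graph has a bipartite subdivision. We show that it holds away from a set on which the parity of short paths is consistent.

### 3.1 Decomposing the graph

Fix an integer $T=O(t^2)$ with $T>16t$ and $T\ge c_1t\sqrt{\log t}$. We write $N(C)$ for the set of nodes outside $C$ that have a neighbour in $C$. For $W\subseteq V(H)$, the *torso* $H\langle W\rangle$ is obtained from $H[W]$ by making $N(C)$ a clique for every component $C$ of $H-W$.

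Decompositions like the next one appear in [9, 26]. We give a proof because we need bounds polynomial in $t$. The device of cutting off clique minors is used in [10, 14].

**Lemma 1.** *Let $H$ have no odd $K_t$ minor, and let $S$ be a set of $T$ nodes of $H$. There is a set $W\supseteq S$ such that $|N(C)|<T$ for every component $C$ of $H-W$, and one of the following holds.*

*(a) The torso $H\langle W\rangle$ has no $K_{3T}$ minor.*

*(b) There is a partition $W=A\cup B$ such that $S\subseteq A$, $|A|\le2T$, $H[B]$ is bipartite, and $|N(C)\cap B|\le1$ for every component $C$ of $H-W$.*

*Proof.* Suppose first that $H$ has a model of $K_T$ rooted at $S$. Proposition 1 gives a set $X$ and a bipartite block with node set $L$. Put $A=S\cup X$, $B=L\setminus S$ and $W=A\cup B$.

A component $C$ of $H-W$ lies in a component $C'$ of $H-(X\cup L)$. Since $L$ is a block of $H-X$, the set $C'$ has at most one neighbour in $L$. Hence $|N(C')|\le8t$. Every branch set meets $X\cup L$, so a branch set whose root lies in $C'$ meets $N(C')$. This gives $|S\cap C'|\le8t$. As $N(C)\subseteq N(C')\cup(S\cap C')$, we obtain $|N(C)|\le16t<T$ and $|N(C)\cap B|\le1$. Thus (b) holds.

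Now suppose that there is no model of $K_T$ rooted at $S$. Call a set $W\supseteq S$ *good* if

- every component of $H-W$ has fewer than $T$ neighbours, and
- $H$ has disjoint connected sets $F_v\ni v$, $v\in W$, such that $F_u$ and $F_v$ are adjacent whenever $uv$ is an edge of $H\langle W\rangle$.

The set $V(H)$ is good. Let $W$ be a smallest good set, and put $J=H\langle W\rangle$. Assume for a contradiction that $J$ has a model of $K_{3T}$.

Consider the separations $(P,Q)$ of $J$ with $S\subseteq P$ and a branch set inside $Q\setminus P$. One of them is $(S,W)$. Choose one of minimum order, and put $I=P\cap Q$. If $|I|\ge T$, Proposition 2 gives a model of $K_T$ in $J$ rooted at $S$. Replacing each node $v$ by $F_v$ gives such a model in $H$, which is impossible. So $|I|<T$.

At least $2T$ branch sets avoid $I$. They all lie in $Q\setminus P$, since one does and they are pairwise adjacent. They satisfy the hypothesis of Proposition 2 for the graph $J[Q]$ and the set $I$. Indeed, a violating separation $(P',Q')$ would give the separation $(P\cup P',Q')$ of $J$, contradicting the choice of $(P,Q)$. Thus $J[Q]$ has a clique model $(Q_i)_{i\in I}$ with $i\in Q_i$.

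We claim that $P$ is good. Let $C$ be a component of $H-P$. If $C$ avoids $W$, it is a component of $H-W$, and $N(C)$ is a clique of $J[P]$ of size less than $T$. Otherwise, from any $u\in N(C)$, follow a path through $C$ up to its first node $v\in C\cap W$. Then $uv$ is an edge of $J$ and $v\in Q\setminus P$, so $u\in I$. Hence $N(C)\subseteq I$.

Consequently, each edge of $H\langle P\rangle$ belongs to $J[P]$ or has both ends in $I$. The sets $F_v$ for $v\in P\setminus I$, and $\bigcup_{v\in Q_i}F_v$ for $i\in I$, now show that $P$ is good. Since $P\subsetneq W$, this is a contradiction, and (a) holds. □

### 3.2 Reduction to an ordinary excluded minor

**Proposition 4.** *Let $G$ be connected, with no odd $K_t$ minor. Let $d$ be its shortest-path distance for some nonnegative edge lengths, and let $R>0$. There are a set $Y\subseteq V$ and maps $\beta:Y\to\{\pm1\}$ and $\gamma:V\to V$ such that:*

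*(i) a path of length at most $3R$ between $u,v\in Y$ has an even number of edges if and only if $\beta(u)=\beta(v)$;*

*(ii) $d(v,\gamma(v))\le63R$ for every $v\in V$;*

*(iii) if $d(u,Y)>R$, then $\gamma$ takes $O(t^8)$ values on the ball of radius $R$ around $u$.*

*Proof.* **Step 1: a tree-decomposition.** We build a rooted tree of *pieces*. A piece $a$ is a pair $(V_a,S_a)$ such that $S_a\subseteq V_a$, $|S_a|<T$, and no edge joins $V_a\setminus S_a$ to $V\setminus V_a$. The root is $(V,\emptyset)$.

If $|V_a|\le T$, then $a$ is a leaf of type (a), with bag $W_a=V_a$. Otherwise, extend $S_a$ to a set $S\subseteq V_a$ of size $T$ and apply Lemma 1 to $G[V_a]$. This gives the bag $W_a$ and its type, (a) or (b). Each component $C$ of $G[V_a]-W_a$ gives a child $(C\cup N(C),N(C))$. A child misses at least one node of $S$, so the construction ends.

The bags form a tree-decomposition of $G$. The set $V_a$ is the union of the bags in the subtree of $a$, and $S_a$ is the intersection of $W_a$ with the parent bag. For type (b), let $W_a=A_a\cup B_a$ be the given partition. For type (a), put $A_a=W_a$ and $B_a=\emptyset$. In both cases $S_a\subseteq A_a$, so the sets $B_a$ are pairwise disjoint.

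**Step 2: proof of (i).** Define

$$Y=\bigcup_a\{v\in B_a:d(v,A_a)>3R\},$$

and let $\beta$ be induced by proper two-colourings of the graphs $G[B_a]$.

Consider a path of length at most $3R$ from $u\in Y\cap B_a$ to $v\in Y\cap B_b$. It avoids $A_a\cup A_b$. If $a\ne b$, we may assume that $a$ is not a descendant of $b$. Then $v\in V_b\setminus S_b$ and $u\notin V_b\setminus S_b$, so the path meets $S_b\subseteq A_b$, a contradiction.

Thus $a=b$, and the path stays in $V_a\setminus A_a$. It cannot visit a component of $G[V_a]-W_a$, since it would enter and leave through the same node of $B_a$. It therefore lies in $G[B_a]$, which proves (i).

**Step 3: an auxiliary graph.** Define a graph $H_a$ on each bag $W_a$.

- For type (a), take $G[V_a]\langle W_a\rangle$ and make $S_a$ a clique.
- For type (b), take all pairs with at least one end in $A_a$.

Neither graph has a $K_{4T}$ minor: in the first, deleting $S_a$ leaves no $K_{3T}$ minor, and in the second, deleting $A_a$ leaves no edge. In both, $S_a$ and the sets $S_b$ of the children $b$ are cliques. Hence $G'=\bigcup_aH_a$ is obtained by gluing along cliques, and has no $K_{4T}$ minor.

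Give each edge $uv$ of $G'$ the length $d(u,v)$. The resulting distance $d'$ satisfies $d'\ge d$. We claim that

$$d'(u,v)=d(u,v)\qquad\text{whenever }u\in V_a\text{ and }v\in A_a.\tag{3}$$

We argue by induction from the leaves. Suppose first that $u\in W_a$ and $u\ne v$. For type (b), $uv$ is an edge of $H_a$. For type (a), take a shortest $u$–$v$ path of $G$. Two consecutive nodes of $W_a$ on it are adjacent in $G$, or both lie in $S_a$, or both lie in $S_b$ for a child $b$. In each case they are adjacent in $H_a$, and (3) follows.

If $u\notin W_a$, then $u\in V_b\setminus S_b$ for a child $b$. A shortest $u$–$v$ path contains a node $u'\in S_b\subseteq A_b\cap W_a$. Apply the induction hypothesis to $u,u'$, and the previous case to $u',v$. This proves (3).

**Step 4: proof of (ii) and (iii).** Apply Corollary 2 to $G'$ with radius $7R$. The resulting map $\gamma$ satisfies (ii), and takes $O(T^4)=O(t^8)$ values on each $d'$-ball of radius $7R$.

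Let $d(u,Y)>R$ and $d(u,v)\le R$. It remains to show that $d'(u,v)\le7R$. The pieces whose bags meet a fixed shortest $u$–$v$ path form a subtree. Let $a$ be its root. Then $u,v\in V_a$, and the path has a node $o\in W_a$. Since $o\notin Y$, some $o'\in A_a$ satisfies $d(o,o')\le3R$. By (3),

$$d'(u,v)\le d(u,o')+d(o',v)\le d(u,v)+6R\le7R.\qquad\square$$

## 4 Randomized algorithms

### 4.1 General framework

Let $M$ be a finite set with a pseudometric $\rho$, where infinite distances are allowed. Let $(z_a)_{a\in M}$ be Euclidean vectors, and let $R>0$, $s\ge2$ and $\eta=1/240$. We assume:

> **(H)** For every $a\in M$, the set $\{z_b:\rho(a,b)\le R\}$ has at most $s$ elements, and all of them are within distance $\eta$ of $z_a$.

Put $k=\lceil\sqrt{2\ln s}\,\rceil$ and $r=R/k$. For a vector $g$, call an ordered pair $(a,b)$ *steep* if $\rho(a,b)\le r$ and $g\cdot(z_b-z_a)\ge1$.

The next lemma is a version of the chaining argument of [3, 19], written in terms of Gaussian maxima as in [24]. Naor, Rabani and Sinclair [20] showed that a modulus of continuity can replace the triangle inequalities in that argument. Weighted versions appear in [6, 7], and [6] replaces $n$ by a local growth ratio of balls. That ratio is unbounded even on trees. Here we count only the distinct vectors in a ball, which Section 3 allows us to control.

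**Lemma 2.** *Assume (H), and let $\mu$ be a probability measure on $M$. For each $g$ one can compute a set $U_g\subseteq M$ containing an end of every steep pair, such that $\mathbb E\,\mu(U_g)\le3\eta$ when $g$ is standard Gaussian.*

*Proof.* Scan the unordered pairs of $M$ in a fixed order. If one orientation of a pair is steep, give the pair the largest weight that keeps the total weight at each point $a$ at most $\mu(a)$. Let $U_g$ be the set of points where this bound is finally attained. It contains an end of every steep pair.

Let $m_g(a,b)$ be the weight of $\{a,b\}$ if $(a,b)$ is steep, and zero otherwise. Then

$$\mu(U_g)\le2\sum_{a,b}m_g(a,b)\le1.$$

The vectors $g$ and $-g$ give the same unordered pairs, so $m_{-g}(a,b)=m_g(b,a)$. We may therefore define

$$\nu(a)=\mathbb E\sum_bm_g(a,b)=\mathbb E\sum_bm_g(b,a),\qquad\tau=\sum_a\nu(a)\le\tfrac12.$$

For $0\le j\le k$, let

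$$\Phi_j(a)=\max\{g\cdot(z_c-z_a):\rho(a,c)\le jr\},\qquad\varphi_j(a)=\mathbb E\,\Phi_j(a).$$

By (H), $\Phi_j(a)$ is a nonnegative maximum of at most $s$ centred Gaussian variables of variance at most $\eta^2$. Hence

$$0\le\varphi_j(a)\le\eta\sqrt{2\ln s}\le\eta k.\tag{4}$$

It is also an $\eta$-Lipschitz function of $g$. By the Gaussian Poincaré inequality its variance is at most $\eta^2$. So the positive and the negative part of $\Phi_j(a)-\varphi_j(a)$ each have expectation at most $\eta/2$.

If $(a,b)$ is steep and $j<k$, the triangle inequality for $\rho$ gives

$$1\le\Phi_{j+1}(a)-\Phi_j(b).$$

Multiply by $m_g(a,b)$, sum over all pairs, and take expectations. Both marginals of $m_g$ are at most $\mu$. Replacing $\Phi$ by $\varphi$ therefore costs at most $\eta/2$ in each of the two terms, and

$$\tau\le\sum_a\nu(a)\big(\varphi_{j+1}(a)-\varphi_j(a)\big)+\eta.$$

Summing over $j=0,\dots,k-1$ and using (4) gives $k\tau\le\tau\eta k+\eta k$. Thus $\tau\le3\eta/2$, and $\mathbb E\,\mu(U_g)\le2\tau\le3\eta$. □

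**Proposition 5.** *Assume (H). Let $\omega$ be a probability measure on the pairs $(a,b)$ with $\|z_a-z_b\|\ge2$. One can sample in polynomial time sets $M_0,M_1\subseteq M$ such that $\rho(M_0,M_1)>r$ always holds, and*

$$\mathbb E\,\omega(M_0\times M_1)\ge\tfrac1{40}.$$

*Proof.* Apply Lemma 2 to the average $\mu$ of the two marginals of $\omega$. Choose $\theta$ uniformly in $[0,4)$, independently of $g$. For $i\in\{0,1\}$, put

$$M_i'=\{a:g\cdot z_a+\theta\in[2i,2i+1]+4\mathbb Z\},\qquad M_i=M_i'\setminus U_g.$$

If $a\in M_0$ and $b\in M_1$, then $|g\cdot(z_a-z_b)|\ge1$. Neither orientation of this pair is steep, so $\rho(a,b)>r$.

Now let $\|z_a-z_b\|\ge2$. The Fourier series of the density of $g\cdot(z_b-z_a)$ modulo 4 shows that this density is everywhere at least

$$\tfrac14\Big(1-2\sum_{j\ge1}e^{-\pi^2j^2/2}\Big)>\tfrac15.$$

The variable $g\cdot z_a+\theta$ modulo 4 is uniform and independent of $g$. Hence $\Pr(a\in M_0',\,b\in M_1')\ge\frac1{20}$. The pairs meeting $U_g$ have $\omega$-measure at most $2\mu(U_g)$. Therefore

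$$\mathbb E\,\omega(M_0\times M_1)\ge\tfrac1{20}-6\eta=\tfrac1{40}.\qquad\square$$

### 4.2 Proof of Theorem 1

We may assume that $G$ is connected. Let $(x_v)$ be vectors defining $\ell$, and let $d$ be the distance in $G$ for the lengths $\ell$.

Consider the double cover of $G$. Its node set is $V\times\{\pm1\}$, and each edge $uv$ gives the two edges $(u,\epsilon)(v,-\epsilon)$, both of length $\ell_{uv}$. Let $\rho$ be its distance, and put $x_{(v,\epsilon)}=\epsilon x_v$. Applying (2) along a shortest path gives

$$\|x_a-x_b\|^2\le4\rho(a,b).\tag{5}$$

In particular, $\rho((v,1),(v,-1))\ge1$. So every odd closed walk of $G$ has length at least 1.

Apply Proposition 4 with $R=10^{-8}$. Let $V_0=\{v:d(v,Y)\le R\}$ and $V_1=V\setminus V_0$. We say that two subsets of the double cover *split* $v$ if one contains $(v,1)$ and the other contains $(v,-1)$.

**The nodes of $V_0$.** Let $Y^\pm=\{(v,\pm\beta(v)):v\in Y\}$. We claim that $\rho(Y^+,Y^-)>3R$. Otherwise, $G$ has a walk of length at most $3R$ between two nodes of $Y$ whose parity is opposite to the one prescribed in Proposition 4(i). All closed walks this short are even. Removing closed subwalks therefore leaves a path of the same parity, a contradiction.

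The $R$-neighbourhoods of $Y^+$ and $Y^-$ are thus at distance more than $R$ from each other. They split every node of $V_0$.

**The nodes of $V_1$.** For each $v$, choose a lift $a'$ of $\gamma(v)$ at distance at most $63R$ from $(v,1)$. Set $z_{(v,1)}=x_{a'}$ and $z_{(v,-1)}=-x_{a'}$. By symmetry of the double cover, every $z_a$ equals $x_{a'}$ for some $a'$ with $\rho(a,a')\le63R$. So if $\rho(a,b)\le R$, inequality (5) gives

$$\|z_a-z_b\|^2\le4\cdot127R<\eta^2.$$

Together with Proposition 4(iii), this shows that (H) holds on $M=V_1\times\{\pm1\}$, with the restriction of $\rho$ and with $s=O(t^8)$. The corresponding $r$ satisfies $r\le R$ and $1/r=O(\sqrt{\log t})$. Note also that $\|z_{(v,1)}-z_{(v,-1)}\|=2$.

**Combining the two parts.** Let $\mu$ be any probability measure on $V$. If $\mu(V_0)\ge\frac12$, take the two neighbourhoods above. Otherwise, apply Proposition 5 to the law of $((v,1),(v,-1))$, where $v$ is drawn from $\mu$ conditioned on $V_1$. In either case, we find two sets at distance more than $r$ that split a node set of measure at least $1/80$.

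There are finitely many pairs of sets. By the minimax theorem, there is a random pair $(M_0,M_1)$ with $\rho(M_0,M_1)>r$ that splits *each* node with probability at least $1/80$. Define

$$\psi(a)=\min\{1,\rho(a,M_0)/r\},\qquad f_v=\psi(v,1)-\psi(v,-1).$$

If $v$ is split, then $|f_v|=1$. For every edge $uv$,

$$|f_u+f_v|\le|\psi(u,1)-\psi(v,-1)|+|\psi(v,1)-\psi(u,-1)|\le2\ell_{uv}/r.$$

View the random variables $f_v$ as vectors in the finite-dimensional space $L^2$. They have norm at least $1/9$. Put $\sigma^v=f_v/\|f_v\|$. Then $\sigma^v/9$ is the projection of $f_v$ onto the ball of radius $1/9$. This projection is odd and 1-Lipschitz, so

$$\|\sigma^u+\sigma^v\|\le9\|f_u+f_v\|\le18\,\ell_{uv}/r=O(\sqrt{\log t})\,\ell_{uv}.\qquad\square$$

### 4.3 The accuracy of hyperplane cuts

The lower bounds use the classical spectral obstruction for the cube, which also appears in [25]. For odd $m\ge3$, let $\Gamma_m$ be the graph on $\{\pm1\}^m$ in which two nodes are adjacent when they agree in exactly one coordinate. Cutting along a uniformly chosen coordinate misses each edge with probability $1/m$.

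**Lemma 3.** *Every hyperplane cut of $\Gamma_m$ misses some edge with probability at least $2/(\pi\sqrt m)$.*

*Proof.* The graph is $m$-regular, and the character indexed by $I\subseteq\{1,\dots,m\}$ has eigenvalue $(-1)^{|I|}(m-2|I|)$. As $m$ is odd, all eigenvalues are at least $-(m-2)$. The average of $\sigma^u\cdot\sigma^v$ over the edges is therefore at least $-1+2/m$. Some edge has $\|\sigma^u+\sigma^v\|^2\ge4/m$, and (1) concludes. □

*Proof of Corollary 1.* Put $p^*=1-1/Z^*_{FC}$ and $\bar p=1-1/\overline Z$. The number $\bar p$ is the least value of $\max_ep_e$ over hyperplane cuts, and orthonormal vectors show that $\bar p\le\frac12$. Theorem 1, applied to an optimal miss vector, together with (1) gives $2\bar p\le c_0\sqrt{\log t}\,p^*$. Hence

$$\overline Z-1=\frac{\bar p}{1-\bar p}\le2\bar p\le c_0\sqrt{\log t}\,(Z^*_{FC}-1).$$

The graph $\Gamma_m$ has no odd $K_t$ minor when $t>2^m$. By Lemma 3 it is not bipartite, and $\overline Z-1\ge2/(\pi\sqrt m)$. On the other hand, $0<Z^*_{FC}-1\le1/(m-1)$. The ratio is $\Omega(\sqrt m)$, which proves sharpness. □

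*Proof of Theorem 2.* We have $h\ge2$, since $G$ has an edge. The upper bound follows from (1) and Theorem 1 with $t=h+1$.

For the lower bound we may assume that $h\ge8$, as $\kappa(G)\ge1$. Let $m$ be the largest odd integer with $2^m\le h$. Index $2^m$ trees of an odd $K_h$ minor by the nodes $y$ of $\Gamma_m$, and let $\beta$ be the associated $\pm1$ colouring.

Choose a coordinate $i$ uniformly. Put each node $v$ of the tree $y$ on the side $\beta(v)y_i$, and all other nodes on the side $+1$. Tree edges are never missed. If $yy'$ is an edge of $\Gamma_m$, a monochromatic edge between the two trees is missed with probability $1/m$.

Suppose that a hyperplane cut has miss vector at most $K$ times this one. It never misses a tree edge, so $\beta(v)\sigma^v$ is constant on each tree. These constants define a hyperplane cut of $\Gamma_m$ with all miss probabilities at most $K/m$. Lemma 3 gives $K\ge2\sqrt m/\pi=\Omega(\sqrt{\log h})$. □

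### 4.4 An approximation algorithm for Min-UnCut

The decomposition of Section 3 is needed only in the analysis. The algorithm solves two semidefinite programs.

- Step 1. Find $\ell\in\mathcal L(G)$ minimizing $w^T\ell$.
- Step 2. Minimize $y$ over unit vectors $(\sigma^v)$, subject to $\|\sigma^u+\sigma^v\|^2\le y\,\ell_{uv}^2$ for all $uv\in E$.
- Step 3. Return the hyperplane cut defined by $(\sigma^v)$.

*Proof of Theorem 3.* By Theorem 1, the optimum in Step 2 is at most $c_0^2\log t$. By (1), the expected weight of the missed edges is at most $\frac12\sqrt y\,w^T\ell$. This proves the bound on the integrality gap.

It remains to address precision. Scale $w$ to be integral. If its support is bipartite, we solve the problem exactly. Otherwise the optimum $\mathrm{OPT}$ is at least 1, and we solve Step 1 with additive error 1. We then mix the Gram matrix with the identity, giving the identity the weight $\epsilon=1/w(E)$. This preserves feasibility, and ensures that $\ell_e\ge\epsilon/2$ for all $e$ and that $w^T\ell\le3\,\mathrm{OPT}$.

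In Step 2 we may now impose $y\le17/\epsilon^2$, and additive error 1 again suffices. Both programs are bounded and have the identity as a strictly feasible Gram matrix. They can therefore be solved to this accuracy in polynomial time [15]. □

## 5 Sparsest cuts and treewidth

Let $\mathcal N$ be the cone of pseudometrics on $V$ of the form $D(u,v)=\|x_u-x_v\|^2$. Below, $\mathbb E_\mu$ denotes expectation over independent nodes $u,v$ with law $\mu$. The case distinction in the next proof is that of [3].

**Proposition 6.** *Let $G$ have no $K_t$ minor, and let $D\in\mathcal N$. One can find, in expected polynomial time, a function $f:V\to\mathbb R$ with $|f(u)-f(v)|\le D(u,v)$ for every edge $uv$ and*

$$\mathbb E_\mu|f(u)-f(v)|=\Omega\big(\mathbb E_\mu D(u,v)/\sqrt{\log t}\,\big).$$

*Proof.* We may assume that $\mathbb E_\mu D(u,v)=1$. Suppose that some set $L=\{v:D(o,v)\le\frac14\}$ has measure at least $\frac12$, and take $f=D(\cdot,L)$. Then

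$$1\le2\,\mathbb E_\mu D(o,u)\le2\,\mathbb E_\mu f(u)+\tfrac12.$$

Hence $\mathbb E_\mu|f(u)-f(v)|\ge2\mu(L)\,\mathbb E_\mu f(u)\ge\frac14$.

Otherwise, the event $D(u,v)>\frac14$ has probability at least $\frac12$. Let $\omega$ be $\mu\times\mu$ conditioned on this event. Let $d\ge D$ be the distance in $G$ for the edge lengths $D(u,v)$. Apply Corollary 2 with $R=10^{-8}$, and put $z_v=5x_{\gamma(v)}$.

If $d(u,v)\le R$, then $\|z_u-z_v\|^2\le25\cdot19R<\eta^2$. So (H) holds on $(V,d)$ with $s=O(t^4)$. If $D(u,v)>\frac14$, then $\|z_u-z_v\|\ge5(\frac12-6\sqrt R)>2$.

Repeat the sampling of Proposition 5 until $\omega(M_0\times M_1)\ge\frac1{80}$. Each trial succeeds with probability at least $\frac1{80}$. The function $f=\min\{r,d(\cdot,M_0)\}$ satisfies the edge constraints, and

$$\mathbb E_\mu|f(u)-f(v)|\ge2r\,\mu(M_0)\mu(M_1)\ge r/80.\qquad\square$$

*Proof of Theorem 4.* An optimum of zero is detected by computing connected components. Otherwise it suffices to solve the relaxations below within a factor 2.

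*Sparsest cut.* Minimize $\sum_{uv\in E}w_{uv}D(u,v)$ over $D\in\mathcal N$ with $\mathbb E_\mu D(u,v)\ge1$. Scaled cut metrics show that this is a relaxation. Take $f$ from Proposition 6, and let $S_\theta=\{v:f(v)\le\theta\}$. Then

$$\int w(\delta(S_\theta))\,d\theta\le\sum_{uv\in E}w_{uv}D(u,v),\qquad\int2\mu(S_\theta)\mu(V\setminus S_\theta)\,d\theta=\mathbb E_\mu|f(u)-f(v)|.$$

So one of the sets $S_\theta$ has the required ratio.

*Node cuts.* Minimize $\sum_vy_v$ over $y\ge0$ and $D\in\mathcal N$, subject to

$$D(u,v)\le y_u+y_v\quad\forall uv\in E,\qquad\mathbb E_\mu[D(u,v)+y_v]\ge1.$$

This is a relaxation: given a separation $(P,Q)$, divide the indicator of $P\cap Q$ and the cut metric of $P$ by $\mu(P)\mu(Q)$.

If $\mathbb E_\mu y_v\ge\frac12$, take a node $o$ of largest measure. The separation $(\{o\},V)$ has ratio $1/\mu(o)\le2\sum_vy_v$. Otherwise $\mathbb E_\mu D(u,v)\ge\frac12$. Take $f$ from Proposition 6 and, as in [11], put

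$$P_\theta=\{v:f(v)-y_v\le\theta\},\qquad Q_\theta=\{v:f(v)+y_v\ge\theta\}.$$

The edge constraints make each $(P_\theta,Q_\theta)$ a separation. Moreover,

$$\int|P_\theta\cap Q_\theta|\,d\theta=2\sum_vy_v,\qquad\int\mu(P_\theta)\mu(Q_\theta)\,d\theta\ge\tfrac12\,\mathbb E_\mu|f(u)-f(v)|.$$

One of these $O(n)$ separations has ratio $O(\sqrt{\log t})\sum_vy_v$.

*Treewidth.* We use the standard reduction of [5, 11]: an $\alpha$-approximation for minimum ratio node cuts, valid on all induced subgraphs and for all measures, gives a tree-decomposition of width $O(\alpha\,\mathrm{tw}(G))$ with polynomially many calls. Subgraphs of $G$ have no $K_t$ minor, so we may take $\alpha=O(\sqrt{\log t})$. □

## 6 Conclusion

Neto and Ben-Ameur computed $Z^*_{FC}$ when an odd $K_5$ minor is excluded, and bounded it by hyperplane cuts in general. We have shown that the largest odd clique minor determines, up to a constant factor, the worst edge-by-edge loss of hyperplane cuts on every graph. The same argument replaces the number of nodes by the order of an excluded odd clique minor in the guarantee for Min-UnCut. With an excluded ordinary minor, it gives the ratio $O(\sqrt{\log t})$ for sparsest cut with product demands and for treewidth.

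The lower bounds of Section 4.3 concern hyperplane cuts; they are not lower bounds on the integrality gap of Min-UnCut. Our constants are very large, and we have not tested the algorithm of Section 4.4 numerically. Finally, the argument works at a single distance scale, so it does not cover sparsest cut with arbitrary demands.
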